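\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\thesection}{\Roman{section}}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\eqdef}{\stackrel{\Delta}{=}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}

\title{On the Number of Detector Passes Needed for\\ Lossless Joint Source-Channel Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study receivers that reach a source (with side information) and a channel only through soft-input soft-output detectors, with subexponential precision and subexponentially many queries per pass. Given lower bounds on the two EXIT functions, we determine the exact worst-case limit of lossless joint source-channel coding for every fixed number of passes, over all encoders and all such receivers. With $N$ passes, the area under an EXIT function is replaced by the area of the best $N$-step staircase beneath it. Linear codes attain this limit, and a strong converse holds on a block-memoryless source-channel pair. For a smooth nonconstant EXIT function the loss is of order $1/N$. If one encoder must serve all block-memoryless pairs with given nontrivial entropy and information rates, we prove that the optimal loss is of order $1/\sqrt N$. In this model, therefore, universality squares the number of passes.
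\end{abstract}

\section{Introduction}

Yang and Qiu \cite{YQ} showed that a linear code with a good joint spectrum, combined with random interleavers, a random offset and a quantizer, approaches the limit of lossless joint source-channel coding for general sources and channels. Their decoder has unrestricted access to both, and a later paper \cite{YH} names an implementable scheme of the same generality as an open problem. In practice a complicated source or channel is handled by a soft-input soft-output detector, which is run several times in alternation with a decoder. Such receivers are designed with extrinsic information transfer (EXIT) charts \cite{tB,AKtB,MMU}, and the number of detector passes is a main part of their cost and delay.

How many passes does it take to come within $\varepsilon$ of the limit, if the code and the rest of the receiver may be designed freely? For message passing on memoryless channels, Khandekar and McEliece \cite{KM} conjectured that the number of iterations is of order $1/\varepsilon$. Sason and Wiechman \cite{SW} proved lower bounds of this order for several ensembles under belief propagation on the erasure channel. The bounds of Sahai and Grover \cite{SG} hold for all codes, but they assume a decoder of bounded connectivity and are logarithmic in $1/\varepsilon$. Spatial coupling gives codes that are good on many channels at once \cite{KRU}, at the price of a slowly moving decoding wave. We know of no earlier result showing that every code must pay such a price.

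This paper answers the question in the worst case, for receivers that see their observations only through the detectors. A pass may contain subexponentially many queries, answered with subexponential precision. Computation between passes is unlimited. There are three results.

\begin{enumerate}
\item Suppose that the EXIT function of a source or channel is known to be at least $g$. Then $N$ passes are worth, in the worst case, exactly the largest area of an $N$-step staircase under $g$ (Theorem~\ref{th:known}). For continuously differentiable nonconstant $g$, the loss is asymptotic to $(\int_0^1\sqrt{g'})^2/(2N)$.
\item Suppose that one encoder must serve all block-memoryless sources of conditional entropy rate $H$ and channels of uniform-input information rate $C$, where $0<H,C<1$. Then the smallest loss is of order $1/\sqrt N$ (Theorem~\ref{th:universal}). So order $1/\varepsilon^2$ passes are necessary and sufficient, and a spatially coupled construction is optimal up to a constant factor.
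\item On the worst-case pairs, the interleaved codes with good joint spectrum of \cite{YQ}, used without a quantizer, are limited by the initial values $g(0)$ for every fixed number of passes (Theorem~\ref{th:spectrum}).
\end{enumerate}

The lower bounds concern specific block-memoryless pairs, whose laws are known to the designer and whose blocks have superlogarithmic length. They make no claim about a particular channel of short memory, and they do not settle the conjecture of \cite{KM}.

The converses are the main contribution. The matching constructions adapt known ideas. The first is multilevel coding with multistage decoding \cite{IH}, applied to channels with memory in \cite{SPS} and optimized for finitely many randomly interleaved levels by Li and Collins \cite{LC}. The second is diagonal layering, as in \cite{Fo,HU}. Staircase approximations of an information curve also describe the error of a particular parallel sampler \cite{CCL,LZ}. Independent blocks carrying random codes of different rates were used in \cite{AGR} to bound the rounds needed for sampling with a counting oracle. Theorem~\ref{th:spectrum} is a counterpart, for all receivers in our model, of the observation in \cite{PSS} that good codes are ineffective in turbo receivers.

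\section{Detectors, EXIT Functions and Staircases}

The alphabet is a fixed finite field $\F$. Entropies and $\log$ are to base $q$. The source word has length $n$, the channel input has length $m=m_n$, and $m/n\to\kappa\in(0,\infty)$. All limits are taken as $n\to\infty$ with the number of passes fixed, unless stated otherwise.

An \emph{observed word} is a sequence, indexed by $n$, of pairs $(X,Y)$, where $X$ is a random word over $\F$ and $Y$ takes finitely many values. As in \cite{Han}, no stationarity or consistency is assumed. A \emph{source} is an observed word $(V,Y')$ with $V\in\F^n$. The encoder sees only $V$, and the side information $Y'$ may be trivial. A \emph{channel} with inputs in $\F^m$ is identified with the observed word formed by a uniform input and its output.

A \emph{query} to the detector of $(X,Y)$ is a list $\lambda=(\lambda_j)$ of functions $\lambda_j:\F\to[0,\infty)$, one for each position. We write $\lambda(x)=\prod_j\lambda_j(x_j)$. When $Y=y$, the detector returns
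\[
Z(\lambda)\,e^{\xi},\qquad Z(\lambda)\eqdef\sum_x P_{X|Y}(x|y)\lambda(x),
\]
where $\xi$ is uniform on $[-\eta_n,\eta_n]$ and is drawn afresh for each query. The noise models finite precision. A \emph{pass} is a batch of at most $Q_n$ queries to one detector. Throughout, we fix sequences with
\[
Q_n\ge q(n+m),\qquad 0<\eta_n\to0,\qquad \log(Q_n/\eta_n)=o(n).
\]
One run of an ordinary soft-input soft-output detector fits into one pass, since the a posteriori probabilities of a symbol are obtained by normalizing $q$ values of $Z$.

An \emph{encoder} is any map $\F^n\to\F^m$. It may depend on randomness that is shared with the receiver and independent of the source and channel. An \emph{$(N_1,N_2)$-receiver} makes at most $N_1$ passes of the source detector and $N_2$ passes of the channel detector, and then outputs an estimate of $V$. The order and contents of the passes may depend on all earlier answers. The receiver has no other access to the side information or the channel output. Error probabilities are averaged over all randomness. With the identity as quantizer, the encoder of \cite{YQ} is
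\begin{equation}\label{eq:YQ}
v\mapsto\Sigma_m(F(\Sigma_n(v)))+\bar U,
\end{equation}
where $F$ is a random linear map, $\Sigma_n$ and $\Sigma_m$ are uniform permutations, $\bar U$ is uniform on $\F^m$, and all four are independent.

A \emph{profile} is a nondecreasing right-continuous function $g:[0,1)\to[0,1]$. We extend it by $g(1)=1$. An observed word of length $m$ has \emph{EXIT function at least $g$} if, for every $t\in[0,1)$ and $\delta>0$,
\begin{equation}\label{eq:exit}
\Pr\Bigl\{\frac1{m-|S|}\sum_{j\notin S}\log\frac1{P(X_j|Y,X_S)}>1-g(t)+\delta\Bigr\}\to0,
\end{equation}
where $S$ is an independent uniform set of $\lfloor tm\rfloor$ positions. This is an information-spectrum form of the EXIT function with erasure priors \cite{AKtB}. We call the summands in \eqref{eq:exit} \emph{losses}.

For $0\le t_1\le\dots\le t_N\le t_{N+1}=1$, put
\[
A(g;t_1,\dots,t_N)\eqdef\sum_{i=1}^N(t_{i+1}-t_i)\,g(t_i).
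\]
This is the area of a staircase under $g$. Let $A_N(g)$ be its supremum over $t_1,\dots,t_N$, with $A_0(g)=0$, and let $A(g)\eqdef\int_0^1g$. The next proposition is a one-sided version of the classical high-resolution quantization formula \cite{PD}.

\begin{proposition}\label{pr:asym}
If $g$ agrees on $[0,1)$ with a continuously differentiable function on $[0,1]$, then
\[
\lim_{N\to\infty}N\bigl(A(g)-A_N(g)\bigr)=\frac12\Bigl(\int_0^1\sqrt{g'(t)}\,dt\Bigr)^2.
\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{pr:asym}]
Divide $[0,1]$ into $K$ equal cells, and let $s_c$ be the minimum of $g'$ on cell $c$. Adding the left endpoints of the cells to a staircase does not decrease its area. If cell $c$ then contains $n_c$ steps, the area lost in it is at least $s_c/(2K^2n_c)$, and $\sum_cn_c\le N+K$. By the Cauchy--Schwarz inequality, the total loss is at least $(\sum_c\sqrt{s_c}/K)^2/(2(N+K))$.

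Conversely, let $s'_c$ be $1/K$ plus the maximum of $g'$ on cell $c$. Using $\lfloor N\sqrt{s'_c}/\sum_d\sqrt{s'_d}\rfloor$ equal steps in cell $c$ loses at most $(1+o(1))(\sum_c\sqrt{s'_c}/K)^2/(2N)$ in total. Let $N\to\infty$ and then $K\to\infty$.
\end{proof}

An observed word is \emph{block-memoryless} if it consists of consecutive blocks of a common length $L=o(n)$, each with its own observation, and the pairs $(X_B,Y_B)$ are independent and identically distributed. Their law may depend on $n$. An incomplete last block, if there is one, is independent of the others and is observed without noise.

We now define the pairs used in the converses. Fix any integers $L=L_n$ with
\begin{equation}\label{eq:L}
L=o(n),\qquad \log(Q_n/\eta_n)=o(L).
\end{equation}
In particular $\log n=o(L)$. If $Q_n$ and $1/\eta_n$ are polynomial in $n$, then $L=\lceil\log^2n\rceil$ will do. The \emph{list channel} of a profile $g$ acts independently on each block $x\in\F^L$, as follows.
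\begin{itemize}
\item Draw $U$ uniformly from $(0,1)$, and define the \emph{threshold} $\tau=\min\{t\in[0,1]:g(t)\ge U\}$. Thus $\tau\le t$ if and only if $U\le g(t)$, and $E[1-\tau]=A(g)$.
\item Put $r=\lceil(1-\tau)L+L^{2/3}\rceil$ and $p=q^{-r}$. Form a set $\cD$ of \emph{decoys} by including each word of $\F^L$ independently with probability $p$.
\item Output $r$ and the unordered list $\cL=\cD\cup\{x\}$.
\end{itemize}
This is a block-fading channel in which a block becomes identifiable once a fraction $\tau$ of its symbols is known. In the \emph{list pair} of $(g_1,g_2)$, the source word $V$ is uniform, its side information is produced by the list channel of $g_1$, and the channel is the list channel of $g_2$.

\begin{proposition}\label{pr:list}
For the list channel of $g$ with uniform input, the posterior law of a block is uniform on its list. The capacity per symbol and the uniform-input mutual information per symbol both tend to $A(g)$, and the EXIT function is at least $g$.
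\end{proposition}

\begin{proof}[Proof of Proposition \ref{pr:list}]
Given $r$ and $x$, a list $\cL\ni x$ has probability $p^{|\cL|-1}(1-p)^{q^L-|\cL|}$. This does not depend on $x\in\cL$, which gives the first claim. It is also $q^r$ times the probability that $\cD=\cL$, so a block has capacity at most $E[r]=LA(g)+o(L)$. For uniform input, Jensen's inequality gives
\[
H(X_B|Y_B)=E\log|\cL|\le E\log(1+q^{\tau L})\le L(1-A(g))+1.
\]
This proves the second claim.

For the third, condition on the set $S$ in \eqref{eq:exit}. Losses in different blocks are independent, and each loss has mean at most $1$ and second moment bounded in terms of $q$. Their sum therefore has variance $O(mL)=o(m^2)$. By Chebyshev's inequality, the fraction of blocks that meet $S$ in fewer than $tL-L^{2/3}/2$ positions tends to zero in probability. Consider any other block. If $\tau\le t$, the probability that a wrong decoy agrees with the input on $S$ is at most $q^{-L^{2/3}/2}$. If none does, the posterior is a point mass. Hence each loss in this block has mean at most $1-g(t)+o(1)$, and \eqref{eq:exit} follows.
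\end{proof}

\section{Coding Based on Layered Linear Codes}

Both direct results use the same decoder. Let $(X,Y)$ be an observed word of length $m$. A \emph{layering} is a random partition $\Lambda_0,\dots,\Lambda_N$ of the positions, independent of $(X,Y)$, such that $|\Lambda_i|/m\to w_i$ in probability, with $w_i>0$ for $i\ge1$. For $j\in\Lambda_i$ with $i\ge1$, put
\[
\iota_j\eqdef-\log P(X_j|Y,X_{\Lambda_0\cup\dots\cup\Lambda_{i-1}}).
\]

\begin{lemma}\label{le:layer}
Fix a layering, numbers $a_1,\dots,a_N\ge0$, and $\rho>w_0+\sum_{i\ge1}w_ia_i$. There are a random linear map $G:\F^m\to\F^{\lfloor\rho m\rfloor}$ and a polynomial-time decoder with $N$ passes that have the following property. If
\begin{equation}\label{eq:layer}
\Pr\Bigl\{\frac1{|\Lambda_i|}\sum_{j\in\Lambda_i}\min\{D,\iota_j\}>a_i+\delta\Bigr\}\to0
\end{equation}
for all $i\ge1$ and all $D,\delta>0$, then the decoder recovers $X$ from $G(X)$ with probability tending to one.
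\end{lemma}

The decoder knows the random choices made in constructing $G$. The degree of the polynomial depends on the slack in the condition on $\rho$.

\begin{proof}[Proof of Lemma \ref{le:layer}]
Choose $\delta\in(0,1/4]$ with $w_0+\sum w_ia_i+6\delta<\rho$. Put $D=\log(q/\delta)$ and $b=\lceil(D/\delta)^2\ln m\rceil$. For $i\ge1$, split $\Lambda_i$ uniformly at random into groups of size $b$, leaving fewer than $b$ positions over. The map $G$ lists the symbols in $\Lambda_0$, the leftover symbols, and $\lceil b(a_i+6\delta)\rceil$ independent uniform linear checks on each group of $\Lambda_i$. With probability tending to one these are at most $\lfloor\rho m\rfloor$ symbols, and we pad them with zeros. Otherwise we set $G=0$ and count an error.

Suppose that the layers before $\Lambda_i$ are known. In one pass, with indicator functions as queries, the decoder obtains for each $j\in\Lambda_i$ a distribution $\hat P_j$ that is at least $e^{-2\eta_n}$ times the conditional law defining $\iota_j$. Put $\mu_j=(1-\delta)\hat P_j+\delta/q$. For large $n$,
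\[
-\log\mu_j(X_j)\le\min\{D,\iota_j\}+3\delta.
\]
By Hoeffding's inequality for sampling without replacement \cite{Ho}, the average of $\min\{D,\iota_j\}$ over a group exceeds its average over the layer by more than $\delta$ with probability at most $e^{-2b\delta^2/D^2}\le m^{-2}$. So, with probability tending to one, the true value $z$ of every group satisfies
\begin{equation}\label{eq:cand}
\prod_j\mu_j(z_j)\ge q^{-b(a_i+5\delta)}.
\end{equation}

The decoder searches all $q^b=m^{O(1)}$ values of the group for one that satisfies \eqref{eq:cand} and the checks. At most $q^{b(a_i+5\delta)}$ values satisfy \eqref{eq:cand}. In a run that is supplied with the true earlier layers, these values do not depend on the checks. A wrong one therefore passes with probability at most $q^{-\delta b}\le m^{-2}$. The actual run agrees with this one up to its first error, and a union bound over the groups finishes the proof.
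\end{proof}

\begin{lemma}\label{le:join}
Suppose that Lemma~\ref{le:layer} applies to the source with parameters $(N_1,\rho_1)$ and to the channel with parameters $(N_2,\rho_2)$, where $\rho_1<\kappa(1-\rho_2)$. Then a random affine encoder and a polynomial-time $(N_1,N_2)$-receiver have error probability tending to zero.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:join}]
Draw the two maps $G_1,G_2$ independently. For large $n$ there is a linear injection $\Gamma:\F^{\lfloor\rho_1n\rfloor}\to\ker G_2$. Transmit $X=\Gamma(G_1(V))+\bar U$. Then $X$ is uniform and independent of $G_2$ and its layering, and the receiver knows $G_2(X)=G_2(\bar U)$. It recovers $X$ in $N_2$ passes, solves for $G_1(V)$, and recovers $V$ in $N_1$ passes.
\end{proof}

\section{The Performance of Arbitrary Codes and Receivers}

For the converses we replace the receiver by a protocol that learns at least as much and is much easier to analyze.

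Fix a list pair, a deterministic encoder $\varphi$, and a small $\delta\in(0,1)$. Regard $X=(V,\varphi(V))$ as one word with $J\le(n+m)/L$ complete blocks, some of source type and some of channel type. Block $B$ has its own variables $U_B,\tau_B,r_B,p_B,\cD_B$, all independent of $V$. Fix also a \emph{schedule} of $T$ rounds, which declares one or both types \emph{active} in each round. A receiver \emph{follows} the schedule if in each round it makes at most one pass of each active detector, chosen from the answers of earlier rounds. In Lemmas~\ref{le:sim}--\ref{le:cost}, all $o(\cdot)$ terms are uniform in the encoder and the receiver.

The protocol is run by two parties, one holding $V$ and the other holding the $U_B$. Its transcript after round $i$ is denoted by $\Pi_i$. The initial transcript $\Pi_0$ consists of the incomplete blocks of $X$, and all complete blocks start \emph{closed}. In round $i$ put
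\[
\nu_{i,B}(z)\eqdef\max\bigl\{q^{-L},\ \Pr\{X_B=z|\Pi_0\},\ \dots,\ \Pr\{X_B=z|\Pi_{i-1}\}\bigr\}.
\]
Conditional laws given a transcript of probability zero are taken to be uniform. The following steps are carried out for all closed blocks $B$ of an active type.
\begin{enumerate}
\item The first party announces the \emph{level}
\[
k_{i,B}\eqdef\min\Bigl\{1,\ \delta+\frac{\lfloor L+\log\nu_{i,B}(X_B)\rfloor}{L}\Bigr\}.
\]
\item The second party announces whether $\tau_B\le k_{i,B}$.
\item If so, $B$ is \emph{opened}, and the first party discloses $X_B$.
\end{enumerate}
The level measures how much of the block can already be predicted from the code and the transcript. Levels lie in $[\delta,1]$, take at most $L+1$ values, and do not decrease with $i$. We need three further facts.
\begin{itemize}
\item[(P1)] Given $\Pi_i$, the word $V$ is independent of $(U_B,\cD_B)_B$. Indeed, each message is a function of the earlier messages and the input of one party, so the inputs that produce a given transcript form a product set.
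\item[(P2)] Given $\Pi_{i-1}$ and $k_{i,B}=k$, there are at most $(T+1)q^{(1-k+\delta)L}$ possible values of $X_B$. Indeed, $\nu_{i,B}(X_B)\ge q^{-(1-k+\delta)L}$, and $\nu_{i,B}$ has total mass at most $T+1$.
\item[(P3)] If an active block $B$ remains closed in round $i$, then $\nu_{i,B}(X_B)<q^{1-(1-\tau_B+\delta)L}$. This follows from $k_{i,B}<\tau_B\le1$.
\end{itemize}

\begin{lemma}\label{le:sim}
A receiver that follows the schedule is correct with probability at most
\[
\max_\psi\Pr\{\psi(\Pi_T)=V\}+o(1),
\]
where the maximum is over all functions of the transcript.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:sim}]
We simulate the detectors without using the values of closed blocks.

\emph{Step 1: large level sets.} A \emph{level set} is a set $E_u(\lambda)=\{z\in\F^L:\lambda(z)>u\}$, where $\lambda$ is a query on one block and $u\ge0$. After a small perturbation that leaves this set unchanged, all weights and $u$ are positive. Taking logarithms shows that a level set is cut out by a half-space, when words are represented by their indicator vectors in $\mathbb R^{qL}$. Half-spaces there have VC dimension $qL+1$. By Sauer's lemma \cite{Sa}, there are at most $(q^L+1)^{qL+1}$ level sets.

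Call a level set $E$ \emph{large} for $B$ if $|E|>q^{r_B+\delta L/2}$, and \emph{small} otherwise. Put $\zeta=q^{-\delta L/6}$. For a large $E$, the Chernoff bound shows that $|\cD_B\cap E|$ differs from $p_B|E|$ by more than $\zeta p_B|E|$ with probability at most $2\exp(-q^{\delta L/6}/3)$. Adding $X_B$ changes the count by at most $1\le\zeta p_B|E|$. Since $\log J=o(L)$, with probability $1-o(1)$ we have
\begin{equation}\label{eq:regular}
\bigl|\,|\cL_B\cap E|-p_B|E|\,\bigr|\le2\zeta\,p_B|E|
\quad\text{for all $B$ and all $E$ that are large for $B$.}
\end{equation}

\emph{Step 2: a substitute for one block.} By Proposition~\ref{pr:list}, the value $Z$ of a query is a product over blocks. If $\lambda$ is the restriction of the query to $B$, the factor of $B$ is
\[
Z_B(\lambda)=\frac1{|\cL_B|}\int_0^\infty|\cL_B\cap E_u(\lambda)|\,du.
\]
Put $c_B(E)=p_B|E|$ for large $E$ and $c_B(E)=|\cD_B\cap E|$ for small $E$, and define
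\[
Z_B^\circ(\lambda)\eqdef\frac1{p_Bq^L}\int_0^\infty c_B(E_u(\lambda))\,du.
\]
This quantity does not involve $X_B$. Let the \emph{core} of $\lambda$ be the union of its small level sets. These sets are nested, so the core has at most $q^{r_B+\delta L/2}$ elements.

Suppose that \eqref{eq:regular} holds, that $\tau_B>\delta$, and that $X_B$ is outside the core. Then $c_B(E)=|\cL_B\cap E|$ for each small level set $E$ of $\lambda$. Moreover $\F^L$ is a large level set for large $n$, so \eqref{eq:regular} also controls $|\cL_B|$. Hence, for large $n$,
\begin{equation}\label{eq:close}
e^{-5\zeta}Z_B^\circ(\lambda)\le Z_B(\lambda)\le e^{5\zeta}Z_B^\circ(\lambda).
\end{equation}

\emph{Step 3: the simulated run.} In round $i$, answer each query with the factor $Z_B^\circ$ for the blocks still closed after round $i$, with the exact factor for all other blocks, and with fresh noise. The answers of round $i$ are then functions of $\Pi_i$ and $\Theta$, where $\Theta$ collects $(U_B,\cD_B)_B$, the noise and the receiver's coins. The queries of round $i$ are functions of $\Pi_{i-1}$ and $\Theta$.

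Say that a \emph{hit} occurs if, in some round, an active block $B$ remains closed and $X_B$ lies in the core of a query of that round. By (P1), the law of $X_B$ given $(\Pi_{i-1},\Theta)$ is its law given $\Pi_{i-1}$, which is bounded by $\nu_{i,B}$. By (P3), a given query and block cause a hit with probability at most
\[
q^{r_B+\delta L/2}\cdot q^{1-(1-\tau_B+\delta)L}\le q^{-\delta L/2+L^{2/3}+2}.
\]
There are at most $2TQ_nJ=q^{o(L)}$ pairs of a query and a block. So a hit has probability $o(1)$.

\emph{Step 4: comparison.} Generate the real and simulated runs together, with the same $V$ and $(U_B,\cD_B)_B$. Suppose that they agree before round $i$, that \eqref{eq:regular} holds, and that round $i$ has no hit. Active blocks that remain closed have $\tau_B>\delta$, so \eqref{eq:close} applies to them. For each query, the two noiseless answers are then both zero, or their natural logarithms differ by at most $5J\zeta$. A maximal coupling makes the noisy answers equal except with probability at most $5J\zeta/(2\eta_n)$. By \eqref{eq:L}, the sum of these probabilities over all queries is $o(1)$. The two runs thus agree with probability $1-o(1)$.

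Finally, the simulated output is a function of $(\Pi_T,\Theta)$. By (P1), it is correct with probability at most that of the best guess from $\Pi_T$.
\end{proof}

Next we count what a transcript can convey. A \emph{record} consists of a pattern followed by the values of some blocks. The pattern comes from a fixed set of size $q^{o(n)}$. Among other things, it specifies a sequence of distinct blocks and a number $k_B\in[0,1]$ for each of them. We require that the pattern and the earlier values leave at most $(T+1)q^{(1-k_B+\delta)L}$ possibilities for $X_B$. The \emph{cost} of the record is $L\sum_B(1-k_B)$, summed over the specified blocks.

The transcript $\Pi_T$ is a record. Its pattern consists of $\Pi_0$ and the announcements of steps 1 and 2, for which there are at most $q^{2L}(2L+2)^{TJ}=q^{o(n)}$ possibilities. Its blocks are the opened ones, $k_B$ is the level at which $B$ was opened, and the requirement is (P2). Put $\delta_1=(2+\kappa)\delta$.

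\begin{lemma}\label{le:count}
For any function $\psi$ of a record, the probability that $\psi$ returns $V$ and the cost is at most $(1-\delta_1)n$ is at most $q^{-\delta n+o(n)}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:count}]
The pattern determines the cost. Hence the number of records with cost at most $(1-\delta_1)n$ is at most
\[
q^{o(n)}(T+1)^Jq^{(1-\delta_1)n+\delta(n+m)}=q^{(1-\delta)n+o(n)}.
\]
The event requires the uniform word $V$ to be the image under $\psi$ of one of them.
\end{proof}

The cost is limited because a level is announced before the threshold is consulted. A level that falls short uses up a round, and a level that overshoots wastes information. The same accounting is familiar from incremental-redundancy retransmission \cite{CT}, although there is no feedback here.

\begin{lemma}\label{le:cost}
Suppose that the source type is active in $N_1$ rounds and the channel type in $N_2$ rounds. Then, with probability $1-o(1)$, the cost of $\Pi_T$ is at most $nA_{N_1}(g_1)+mA_{N_2}(g_2)+o(n)$.
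\end{lemma}

\begin{proof}[Proof of Lemma \ref{le:cost}]
Let $\tau$ have distribution function $g$. For $t_0$ with $\Pr\{\tau>t_0\}>0$, define
\[
W_j(t_0)\eqdef\sup\,E\Bigl[\sum_{i=1}^j(1-t_i)1\{t_{i-1}<\tau\le t_i\}\Bigm|\tau>t_0\Bigr],
\]
where the supremum is over $\max\{t_0,0\}\le t_1\le\dots\le t_j\le1$. Then $0\le W_j\le1$ and $W_0=0$. Summation by parts gives, for $t_0=-1$,
\begin{equation}\label{eq:abel}
E\Bigl[\sum_{i=1}^j(1-t_i)1\{t_{i-1}<\tau\le t_i\}\Bigr]=A(g;t_1,\dots,t_j),
\end{equation}
so $W_j(-1)=A_j(g)$. Fixing $t_1=t$ in the supremum shows that
\begin{equation}\label{eq:bellman}
W_j(t_0)\ge(1-t)\Pr\{\tau\le t\,|\,\tau>t_0\}+W_{j-1}(t)\Pr\{\tau>t\,|\,\tau>t_0\},
\end{equation}
where a term of probability zero is omitted.

Give an opened block the potential $1-k_B$. Give a closed block the potential $W_j(k)$ for its type, where $j$ is the number of its remaining active rounds and $k$ is its last level, or $-1$ if it has none. Multiplied by $L$, the total potential starts at no more than $nA_{N_1}(g_1)+mA_{N_2}(g_2)$ and ends at the cost.

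Condition on $V$ and $\Pi_{i-1}$. This fixes the levels of round $i$. The thresholds of the closed blocks are independent, and each is conditioned only to exceed its last level. By \eqref{eq:bellman}, the change of total potential in round $i$ is a sum of at most $J$ independent terms in $[-1,1]$ with nonpositive means. It exceeds $J^{2/3}$ with probability at most $J^{-1/3}$. Since $J\to\infty$ and $TLJ^{2/3}=o(n)$, the lemma follows.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{th:known}
Let $g_1,g_2$ be profiles, let $N_1,N_2\ge0$ be integers, and put
\[
\sigma\eqdef A_{N_1}(g_1)+\kappa A_{N_2}(g_2).
\]
\begin{itemize}
\item[(a)] If $\sigma>1$, there are an encoder of the form \eqref{eq:YQ} and a polynomial-time $(N_1,N_2)$-receiver whose error probability tends to zero for every source and channel with EXIT functions at least $g_1$ and $g_2$, respectively.
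\item[(b)] If $\sigma<1$, then on the list pair of $(g_1,g_2)$, which belongs to this class, the error probability tends to one for every encoder and every $(N_1,N_2)$-receiver.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:known}]
(a) Consider a word of length $m$ with EXIT function at least $g$, and a staircase $t_1<\dots<t_N<t_{N+1}=1$. Empty steps may be dropped, so strict inequalities lose nothing. Order the positions uniformly at random. Let $\Lambda_0$ consist of the first $\lfloor t_1m\rfloor$ positions, and let $\Lambda_i$ consist of those with ranks in $(\lfloor t_im\rfloor,\lfloor t_{i+1}m\rfloor]$. Given $(X,Y)$ and the earlier layers, $\Lambda_i$ is a uniform subset of the remaining positions. Hence \eqref{eq:exit} and Hoeffding's inequality give \eqref{eq:layer} with $a_i=1-g(t_i)$. So Lemma~\ref{le:layer} applies to every $\rho>1-A(g;t_1,\dots,t_N)$.

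Since $\sigma>1$, we can choose staircases for the source and the channel such that $\rho_1<\kappa(1-\rho_2)$. Lemma~\ref{le:join} then applies. The two random orders act as $\Sigma_n$ and $\Sigma_m$, so the encoder has the form \eqref{eq:YQ}.

(b) The estimates above are uniform, so we may condition on the shared randomness. After padding with empty passes, there are at most $2^{N_1+N_2}$ orders in which the detectors can be called. For each order, consider the receiver that imitates the given one and gives up as soon as it would deviate from that order. The original probability of success is at most the sum of theirs. It therefore suffices to treat a fixed schedule. Choose $\delta$ with $\sigma<1-\delta_1$. By Lemma~\ref{le:cost}, the cost is at most $(1-\delta_1)n$ with probability $1-o(1)$. By Lemmas~\ref{le:count} and \ref{le:sim}, the probability of success is $o(1)$.
\end{proof}

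The list pair has conditional entropy rate $H=1-A(g_1)$ and capacity $C=A(g_2)$. The condition $\sigma>1$ can thus be written as
\[
\kappa C-H>\bigl(A(g_1)-A_{N_1}(g_1)\bigr)+\kappa\bigl(A(g_2)-A_{N_2}(g_2)\bigr).
\]
Shannon's condition has zero on the right. For smooth profiles, Proposition~\ref{pr:asym} gives the exact leading term of each loss.

The code in Theorem~\ref{th:known}(a) is fitted to the profiles. We now ask what happens when only the rates are known. For $H,C\in(0,1)$, let $\mathcal B(H,C)$ be the class of pairs of a block-memoryless source and a block-memoryless channel such that
\[
\limsup\frac1nH(V|Y')\le H,\qquad\liminf\frac1mI(X;Y)\ge C,
\]
where $X$ is the uniform channel input. The two block lengths are arbitrary, subject to being $o(n)$. Write $\theta(x)=\min\{x,1-x\}$.

\begin{theorem}\label{th:universal}
Let $H,C\in(0,1)$ and $N\ge1$.
\begin{itemize}
\item[(a)] If
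\[
\kappa C-H>\frac{2(1+\kappa)}{\sqrt N},
\]
there are a random affine encoder and a polynomial-time $(N,N)$-receiver whose error probability tends to zero on every pair in $\mathcal B(H,C)$.
\item[(b)] Suppose that some encoder admits, for every pair in $\mathcal B(H,C)$, an $(N,N)$-receiver with error probability tending to zero. The receiver may depend on the pair. Then
\[
\kappa C-H\ge\frac{\theta(H)+\kappa\,\theta(C)}{13\sqrt N}.
\]
\end{itemize}
\end{theorem}

The idea of (b) is as follows. To lose only $\varepsilon$ on a list channel with a sloping profile, a typical block must pass through order $1/\varepsilon$ intermediate levels. To lose only $\varepsilon$ on an erasure channel, the code may hold only a fraction $O(\varepsilon)$ of the blocks at intermediate levels at any one time. The two requirements together force order $1/\varepsilon^2$ rounds.

\begin{proof}[Proof of Theorem \ref{th:universal}]
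(a) Consider a block-memoryless word of length $m$, with block length $\ell=o(m)$ and $H(X_B|Y_B)\le(a+o(1))\ell$. Let $S_t$ contain each position of a block independently with probability $t$, and put
\[
e(t)\eqdef\frac1\ell\sum_{j\in B}H(X_j\,|\,Y_B,X_{S_t\setminus\{j\}},S_t).
\]
This function is nonincreasing with values in $[0,1]$. Applying the chain rule in the order given by independent uniform labels yields the area identity $\int_0^1e=H(X_B|Y_B)/\ell$ \cite{AKtB}. Therefore, for every $K\ge1$,
\begin{equation}\label{eq:riemann}
\frac1K\sum_{h=0}^{K-1}e(h/K)\le a+\frac1K+o(1).
\end{equation}

Take $K=\lceil\sqrt N\rceil$ and $M=N+K-1$. Cut the word into $M$ consecutive segments of nearly equal length, and give each position an independent uniform height in $\{0,\dots,K-1\}$. Put a position of height $h$ in segment $s\in\{1,\dots,M\}$ into $\Lambda_i$ if $s+h=K-1+i$ with $1\le i\le N$. Put all other positions into $\Lambda_0$. Then $w_i=1/M$ for $i\ge1$, and $w_0=(K-1)/M$.

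For $i\ge1$, layer $\Lambda_i$ takes each of the $K$ heights from exactly one segment, and all lower positions of that segment lie in earlier layers. The blocks that straddle two segments contain $o(m)$ positions. Since conditioning reduces entropy, \eqref{eq:riemann} gives
\[
E\sum_{j\in\Lambda_i}\min\{D,\iota_j\}\le\frac mM\Bigl(a+\frac1K\Bigr)+o(m).
\]
Different blocks contribute independently to this sum, and each contributes at most $D\ell$. Its variance is thus $O(m\ell)=o(m^2)$, and \eqref{eq:layer} holds with $a_i=a+1/K$. Moreover
\[
w_0+\sum_{i\ge1}w_ia_i\le a+\frac1K+\frac{K-1}N<a+\frac2{\sqrt N}.
\]
The layering depends neither on $\ell$ nor on the law of the blocks. Lemma~\ref{le:join}, with $\rho_1=H+2/\sqrt N$ and $\rho_2=1-C+2/\sqrt N$, proves (a).

(b) Put $C_1=1-H$ and $C_2=C$. We use only two pairs from $\mathcal B(H,C)$. The first is the list pair of the profiles
\begin{equation}\label{eq:linear}
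g_s(t)=C_s+\theta(C_s)(2t-1),\qquad0\le t<1,\quad s=1,2.
\end{equation}
The second is the \emph{erasure pair}. Here $V$ is uniform, and each block of length $L$ and type $s$ is independently delivered with probability $C_s$ and erased otherwise. On the erasure pair we allow an optimal decoder that sees the observations directly. For each $n$, fix the shared randomness so that the sum of the two error probabilities is at most its mean. The encoder is now deterministic, and both error probabilities tend to zero.

Run the protocol of the list pair for $T=2N$ rounds, with both types always active. Every $(N,N)$-receiver follows this schedule. Let $\gamma$ be the cost of $\Pi_T$. By Lemmas~\ref{le:sim} and \ref{le:count}, $\gamma>(1-\delta_1)n$ with probability $1-o(1)$. Costs are nonnegative, so
\begin{equation}\label{eq:cost0}
E\gamma\ge(1-\delta_1)n-o(n).
\end{equation}

Let $R$ be the set of blocks $B$ with $U_B\le C_s$, where $s$ is the type of $B$. Jointly with $V$, the triple $(\Pi_0,R,X_R)$ has the law of the observations in the erasure pair. For $1\le i\le T$, form a new record from $\Pi_i$ in two steps. First add $R$ to the pattern. Then append the values of the blocks of $R$ that are still closed, with $k_B=k_{i,B}$. By (P2) this is a record, and it determines $(\Pi_0,R,X_R)$. Hence $V$ can be recovered from it with probability $1-o(1)$. By Lemma~\ref{le:count}, its cost $\gamma_i$ satisfies
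\begin{equation}\label{eq:costi}
E\gamma_i\ge(1-\delta_1)n-o(n),\qquad1\le i\le T.
\end{equation}

We now bound these costs from above, one block at a time. Fix a block $B$, and write $g$, $c$ and $\theta$ for the profile $g_s$, its area $C_s$ and $\theta(C_s)$. Let $t_1\le\dots\le t_T$ be the levels that $B$ would receive if the second party always declared $B$ closed and answered truthfully for the other blocks. These levels depend only on $V$ and the other thresholds, so they are independent of $U_B$. They agree with the actual levels of $B$ up to and including the round in which it is opened. Condition on them. By \eqref{eq:abel}, the expected contribution of $B$ to $\gamma/L$ is $A(g;t_1,\dots,t_T)$. A block is opened at a level no smaller than its threshold, so the contribution of $B$ to $\gamma_i/L$ is at most
\[
(1-\tau_B)1\{\tau_B\le t_i\}+(1-t_i)1\{g(t_i)<U_B\le c\}.
\]
By \eqref{eq:linear}, $\tau_B$ has density $2\theta$ on $(0,1)$, and its remaining mass lies at $0$ and $1$. The mean of the last expression is therefore $c-\Omega(t_i)$, where
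\[
\Omega(t)\eqdef\theta(1-t)^2-(1-t)\max\{c-g(t),0\}=
\begin{cases}\theta\,t(1-t),&t\le1/2,\\ \theta(1-t)^2,&t\ge1/2.\end{cases}
\]

The function $\Omega$ is nonnegative, and it is at least $\theta/9$ on $I=[1/6,2/3]$. Suppose that $t_i\in I$ for exactly $j$ indices $i$. These levels cut $I$ into at most $j+1$ intervals. On an interval of length $x$ the staircase loses an area of at least $\theta x^2$. Since $|I|=1/2$,
\begin{align*}
c-A(g;t_1,\dots,t_T)+\frac1T\sum_{i=1}^T\Omega(t_i)
&\ge\frac\theta{4(j+1)}+\frac{\theta j}{9T}\\
&\ge\frac\theta{3\sqrt T}-\frac\theta{9T}\ \ge\ \frac{2\theta}{9\sqrt T},
\end{align*}
where the second step is the inequality of arithmetic and geometric means. Thus the expected contribution of $B$ to $\frac12(\gamma+\frac1T\sum_i\gamma_i)$ is at most $L\bigl(c-\theta/(9\sqrt T)\bigr)$. Summing over the blocks and comparing with \eqref{eq:cost0} and \eqref{eq:costi}, we obtain
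\[
1-\delta_1\le1-H+\kappa C-\frac{\theta(H)+\kappa\,\theta(C)}{9\sqrt{2N}}.
\]
Let $\delta\to0$, and note that $9\sqrt2<13$.
\end{proof}

Each of the two pairs in this proof is easier when taken alone. By Theorem~\ref{th:known}(a), the erasure pair, whose profiles are constant, needs one pass of each detector at any positive gap. For the list pair of \eqref{eq:linear}, equal steps show that any gap above $(\theta(H)+\kappa\theta(C))/N$ suffices. The order $1/\sqrt N$ arises only because one encoder has to serve both.

Finally, we return to the codes of \cite{YQ}. By Proposition~3 of that paper, $F$ has an asymptotically good joint spectrum exactly when
\begin{equation}\label{eq:good}
\Pr\{\Sigma_m(F(\Sigma_n(v)))=x\}\le q^{-m+o(n)}
\end{equation}
uniformly in $v\ne0$ and $x$.

\begin{theorem}\label{th:spectrum}
Let the encoder have the form \eqref{eq:YQ} and satisfy \eqref{eq:good}. If $g_1(0)+\kappa g_2(0)<1$, then for all fixed $N_1,N_2$, every $(N_1,N_2)$-receiver has error probability tending to one on the list pair of $(g_1,g_2)$.
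\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:spectrum}]
By right-continuity, choose $\beta>0$ with $g_1(\beta)+\kappa g_2(\beta)<1-3\beta$. Choose $0<\varepsilon<\min\{\kappa,\beta^2/2\}$, and choose $\delta$ with $\delta_1<\beta^2/2$.

Consider a set of blocks containing $u$ source symbols and $u'$ channel symbols, where $u+u'\ge(1+\varepsilon)n$. These symbols fail to determine $V$ only if some $v\ne0$ vanishes on the $u$ positions while its image under the linear part of the encoder vanishes on the $u'$ positions. By \eqref{eq:good}, this has probability at most $q^{n-u-u'+o(n)}$. There are only $2^J=q^{o(n)}$ sets of blocks. So, with probability $1-o(1)$, every set of blocks with at least $(1+\varepsilon)n$ symbols determines $V$. Fix an encoder with this property. As in Theorem~\ref{th:known}(b), we may also fix a schedule.

Call a block \emph{easy} if $\tau_B\le\beta$, and \emph{hard} otherwise. With probability $1-o(1)$, the easy blocks contain at most $(1-2\beta)n$ symbols, and we work on this event. A hard block can be opened only at a level above $\beta$.

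Suppose that the opened hard blocks contain at least $\beta n$ symbols. Disclose the blocks of each round in a fixed order, and stop the transcript as soon as this amount is reached. At that point at most $(1-\beta)n+L$ symbols of complete blocks have been disclosed. Append further blocks in a fixed order, with $k_B=0$, until there are at least $(1+\varepsilon)n$ symbols. The resulting record determines $V$. For large $n$ its cost is at most
\[
(1+\varepsilon)n+L-\beta^2n\le(1-\delta_1)n.
\]
By Lemma~\ref{le:count}, this case has probability $o(1)$.

In the remaining case, $\Pi_T$ has cost at most $(1-\beta)n\le(1-\delta_1)n$. Lemmas~\ref{le:count} and \ref{le:sim} show that the receiver succeeds with probability $o(1)$.
\end{proof}

For example, let $g_1(t)=g_2(t)=t$. Shannon's condition is then $\kappa>1$. Here $A_N(g_s)=N/(2N+2)$, so with $N$ passes of each detector the exact threshold is $\kappa=1+2/N$. The codes of Theorem~\ref{th:spectrum} fail for every $\kappa$ and every fixed $N$.

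\section{Conclusions and Discussion}

For receivers that work through detectors with subexponential precision and subexponentially many queries, we have found the exact worst-case limit of lossless joint source-channel coding with a fixed number of passes. Coming within $\varepsilon$ of Shannon's condition takes order $1/\varepsilon$ passes when smooth nonconstant EXIT functions are prescribed. It takes order $1/\varepsilon^2$ passes when only the rates of a block-memoryless pair are prescribed. Affine encoders with polynomial-time decoding are optimal in the first case and optimal in order in the second. Neither nonlinear codes nor unlimited computation between passes can do better. A good joint spectrum, which is the criterion of \cite{YQ} for optimal decoders, is an obstacle for these receivers.

Two questions remain. The first is the sharp constant in Theorem~\ref{th:universal}. The second concerns blocks of length $O(\log n)$. For such blocks, one pass of polynomially many queries reads the whole posterior of every block, up to the detector's precision. A corresponding lower bound would therefore have to restrict a pass further, for instance to a single run of the detector.

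\end{document}
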